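# A Short Proof of Gaussian Universality and Its Breakdown for Random Matrix Product States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large learning models are often described by Gaussian processes, and Wang, Liu and Yu recently determined when this description applies to Haar-random matrix product states. Here we give a short proof of their theorems, including the finite-size bounds on the moments. In each Gaussian regime we compare the output with that of a single Haar-random vector. For local observables on a long ring, exchanging one tensor makes the two laws exactly equal. For global Pauli strings at large physical dimension, the limit is a Gaussian variable with a random variance, which explains the breakdown. The proof needs neither Weingarten asymptotics nor the spectrum of a transfer matrix.

---

A Gaussian process (GP) limit reduces a randomly initialized learning model to its covariance kernel. This reduction is valid for infinitely wide neural networks [1] and for Haar-random quantum circuits [2]. It is less evident for tensor networks, whose outputs are long contractions of constrained tensors.

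Random matrix product states (MPS) [3] are the basic test case. Their moments are partition functions of a chain of permutation-valued spins, a representation used to study norms and entanglement [4], correlation lengths [5] and anticoncentration [6]. With it, Wang, Liu and Yu [7] showed that local outputs become Gaussian when either the bond dimension or the physical dimension grows, while global outputs do so only in the first case. Their proof is the only one we know. It relies on pointwise bounds for the Weingarten function [8], a block-triangular form of the transfer matrix [5] with estimates for all its spectral components, an enumeration of traces of Clifford generators, and the spectrum of the Gram matrix of pairings [9].

Here we prove the same theorems without these four ingredients. We keep the method of moments and the spin representation. Our only estimate on Haar integrals is a geometric series, and the spectral arguments are replaced by elementary probability. The resulting bounds are listed in Table I. They agree with those of Ref. [7], except that its factor $\mathrm{poly}(k)$ is now $k^4$ and its factor $m^{k/2}$, for a sum of $m$ Pauli strings, is absent.

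**Table I.** Relative deviation of the $k$th moment from its Gaussian value, for even $k$ and observables in the span of anticommuting Pauli strings. Theorem 3 gives the ranges of validity and covers other observables.

| Observable | Regime | Gaussian? | Deviation |
|---|---|---|---|
| Local | $D,n\to\infty$, $D^2\ll d^n$ | yes | $\mathcal O(k^2/(dD^2)+k^4D^2/d^{n-1})$ |
| Local | $D,n\to\infty$, $D^2\gg d^n$ | yes | $\mathcal O(k^2/d^n+k^2d^{n/2}/D)$ |
| Local | $d\to\infty$ | yes | $\mathcal O(k^2D^2/d)$ |
| Global | $n\to\infty$, $D\gg n$ | yes | $\mathcal O(k^2/d^n+n\,k!/D)$ |
| Global Pauli string | $d\to\infty$ | no | positive for $k\ge4$; $\mathcal O(nk^2/D^2)$ if $nk^2\le D^2$ |

*The setting—* Consider a ring of $n\ge2$ sites with physical dimension $d\ge2$ and bond dimension $D$. Independent Haar unitaries $U_s\in U(dD)$ define isometries $V_s=U_s(|0\rangle\otimes I_D)=\sum_j|j\rangle\otimes A^{(s)}_j$. The state and its outputs are

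$$|\psi\rangle=\sum_{j_1,\dots,j_n}\operatorname{tr}\big[A^{(1)}_{j_1}\cdots A^{(n)}_{j_n}\big]|j_1\dots j_n\rangle,\qquad X(O)=\langle\psi|O|\psi\rangle,\qquad C(O)=\frac{X(O)}{X(I)},$$

with $C=0$ if $\psi=0$. A Hermitian $O$ is *local* if $O=B\otimes I^{\otimes(n-1)}$ with $\operatorname{tr}B=0$. It is *global* if its partial trace over each single site vanishes. Real combinations of Pauli strings acting nontrivially on every site are global.

Write $\tau(O)=d^{-n}\operatorname{tr}O$ and $L(O)=\|O\|/\tau(O^2)^{1/2}$. We consider families $O_1,\dots,O_p$, depending on $(D,d,n)$, such that $\tau(O_iO_j)\to\kappa_{ij}$ and $L$ stays bounded on their real span. This covers both classes treated in Ref. [7]: $L=1$ on the span of anticommuting Pauli strings, and $L\le\sqrt d$ for arbitrary local observables at fixed $d$.

We say that the outputs have a *GP limit with effective dimension $N$* if $\sqrt N\,(C(O_1),\dots,C(O_p))$ converges to $\mathcal N(0,\kappa)$ in law and in all moments. The asymptotic covariance of the outputs is then

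$$\Sigma_{ij}=\frac{\operatorname{tr}(O_iO_j)}{d^nN}.\tag{1}$$

*Gaussian limits for local observables—* For single-site readouts, the effective dimension is the smaller of $dD^2$ and $d^n$.

**Theorem 1.** *Let $O_1,\dots,O_p$ be local.*

1. *Let $D,n\to\infty$ at fixed $d$. The outputs have a GP limit with $N=dD^2$ if $D^2/d^n\to0$, and with $N=d^n$ if $D^2/d^n\to\infty$.*
2. *Let $d\to\infty$ at fixed $D$, with any $n\ge2$. The outputs have a GP limit with $N=dD^2$.*

By Eq. (1), the two covariances are $\operatorname{tr}(O_iO_j)/(D^2d^{n+1})$ and $\operatorname{tr}(O_iO_j)/d^{2n}$, as in Ref. [7].

*Gaussian and non-Gaussian limits for global observables—* For readouts supported on the whole ring, the answer depends on which dimension grows.

**Theorem 2.**

1. *Let $O_1,\dots,O_p$ be global, and let $n\to\infty$ and $D/n\to\infty$ at fixed $d$. The outputs have a GP limit with $N=d^n$.*
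2. *Let $Q$ be a Pauli string acting nontrivially on every site, and let $d\to\infty$ at fixed $D$ and $n\ge2$. Both $d^{n/2}C(Q)$ and $d^{n/2}X(Q)$ converge in law and in all moments to $\xi=\operatorname{tr}(G_1\cdots G_n)$. Here the $G_s$ are independent real $D^2\times D^2$ matrices with independent $\mathcal N(0,D^{-2})$ entries. The variable $\xi$ is symmetric with variance one, and it is not Gaussian: for even $k\ge4$,*

$$1<\frac{\mathbb E\,\xi^k}{(k-1)!!}\le \exp\frac{(n-1)k^2}{4D^2}.\tag{2}$$

The condition $D/n\to\infty$ is the one in the precise statement of Ref. [7] (Theorem 3 of its Supplemental Material). For $D=1$, the limit $\xi$ is a product of $n$ independent standard Gaussians, which is the Gaussian chaos found there.

*Proof of Theorems 1 and 2—* We describe the arguments and their sources here. The Supplemental Material below contains the complete proofs.

When $N=d^n$, the spin chain is ordered. Its constant configurations give the moments of a Haar vector to leading order. All other configurations are controlled by a weighted form of Harrow's bound on the Gram matrix of permutations [10]. Expanding about constant configurations is a familiar idea [7,11], and our use of the triangle inequality along both halves of the ring comes from Ref. [7]. One lemma now handles the local and global cases together.

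When $D^2\ll d^n$, we write the local output as the trace of a product of random maps, all but the first being quantum channels. In the manner of Lindeberg [12], we exchange the last channel for one with the same mean, which prepares a normalized Wishart state. This state is stationary, so the new output has exactly the law given by a Haar vector of dimension $dD^2$. Stationary states of Haar channels were studied in Ref. [13]. Leontica and Green [14] identified the Wishart law at large $D$, and Ref. [15] proves a related exact equivalence for open chains. We verify stationarity at finite $D$ by polar decomposition.

When $d$ is large, the spin chain for a local observable is a Markov chain that forgets its starting point in two steps. For a global string, the rescaled transfer maps become Gaussian, as remarked in Ref. [7]; see Ref. [16] for the link between random channels and real Gaussian matrices. We prove this and condition on all factors but one, which gives Eq. (2).

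*Discussion—* The exchange argument explains why Ref. [7] finds a Haar moment of dimension $dD^2$ in the leading spectral component: it is the moment of an actual Haar vector coupled to the MPS. Likewise, the excess kurtosis of a global output measures the fluctuations of a conditional variance.

As in Ref. [7], the finite-size bounds concern the unnormalized output $X$, and the crossover $D^2\asymp d^n$ is not treated. The limit theorems are proved for the normalized output $C$.

---

# Supplemental Material

## SI. Preliminaries

Until Sec. SV, $O$ is a single local or global observable with $\tau(O^2)=1$, and we write $X=X(O)$ and $L=L(O)$. Constants in $\mathcal O(\cdot)$ are absolute. We use $\|\cdot\|$ for the operator norm and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Spaces of matrices carry the Hilbert–Schmidt inner product.

### A. A Weighted Norm on the Symmetric Group

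For $\pi\in S_k$, let $|\pi|$ be $k$ minus the number of cycles. This is the word length in transpositions, so $|\pi^{-1}|=|\pi|$ and $|\pi\sigma|\le|\pi|+|\sigma|$. If $\pi$ has no fixed point, then $|\pi|\ge k/2$. Equality holds exactly for the *pairings*, whose cycles all have length two. For $z\ge0$, the cycle generating function [17] gives

$$\sum_{\pi\in S_k}z^{|\pi|}=\prod_{j=1}^{k-1}(1+jz)\le e^{k^2z/2}.\tag{S1}$$

We identify a function $a$ on $S_k$ with the matrix $\big(a(\pi^{-1}\sigma)\big)_{\pi,\sigma}$. Products are then convolutions, the unit $\mathbf 1$ is the indicator of the identity, and class functions commute. For $t\ge1$, put

$$\|a\|_{(t)}=\sum_\pi|a(\pi)|\,t^{|\pi|}.$$

This norm is submultiplicative by the triangle inequality, and $\|a\|\le\|a\|_{(1)}$. Define $g_M(\pi)=M^{-|\pi|}$ and $K=g_{dD}^{-1}\,g_D$.

**Lemma 1.** *If $k^2t\le M$, then $g_M$ is invertible and $\|g_M^{-1}-\mathbf 1\|_{(t)}\le2k^2t/M$. If $k^2t\le D$, then $\|K-\mathbf 1\|_{(t)}\le3k^2t/D$.*

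*Proof.* Let $y=k^2t/M\le1$. By (S1), $\|g_M-\mathbf 1\|_{(t)}\le e^{y/2}-1\le2y/3$. The geometric series gives $\|g_M^{-1}-\mathbf 1\|_{(t)}\le(2y/3)/(1-2/3)=2y$. For the second claim take $y=k^2t/D$. Since $d\ge2$, we get $\|K-\mathbf 1\|_{(t)}\le(1+y)(1+2y/3)-1\le3y$. ∎

### B. The Reference Moments

Let $\omega(\pi)=\prod_c\tau(O^{\ell(c)})$, where $c$ runs over the cycles of $\pi$ and $\ell(c)$ is the length of $c$. For $N\ge1$, put

$$\mu_k(N)=\sum_{\pi\in S_k}\omega(\pi)N^{k/2-|\pi|},$$

and let $\bar\mu_k(N)$ be the same sum with $|\omega(\pi)|$. Set $\nu=k^2$ if $O^2=I$, and $\nu=L^2k^3$ otherwise.

**Lemma 2.** *For odd $k$, $\bar\mu_k(N)\le k!\,L^kN^{-1/2}$. For even $k$ with $\nu\le N$, both $\mu_k(N)$ and $\bar\mu_k(N)$ equal $(k-1)!!\,[1+\mathcal O(\nu/N)]$.*

*Proof.* Since $\tau(O)=0$, only permutations without fixed points contribute. For odd $k$ these have $|\pi|\ge(k+1)/2$, which proves the first claim.

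For even $k$ the pairings contribute exactly $(k-1)!!$ to both sums, so it suffices to bound $\bar\mu_k$ from above. The exponential formula for cycles [17] reads

$$\sum_{j\ge0}\bar\mu_j\frac{z^j}{j!}=e^{z^2/2}e^{f(z)},\qquad f(z)=\sum_{j\ge3}|\tau(O^j)|\,N^{1-j/2}\,\frac{z^j}{j}.$$

In $e^{z^2/2}$, the coefficient of $z^{k-j}$ vanishes for odd $j$. For even $j$ it is at most $k^{j/2}$ times the coefficient of $z^k$. Therefore

$$\frac{\bar\mu_k}{(k-1)!!}\le\frac{e^{f(\sqrt k)}+e^{f(-\sqrt k)}}2=e^{f_+}\cosh f_-,$$

where $f_+$ and $f_-$ are the sums of the even and odd terms of $f(\sqrt k)$. Since $|\tau(O^j)|\le L^{j-2}$, the $j$th term is at most $k(kL^2/N)^{(j-2)/2}$, and $kL^2/N\le1/2$. Hence $f_+=\mathcal O(k^2L^2/N)$ and $f_-^2=\mathcal O(k^3L^2/N)$. If $O^2=I$, then $L=1$ and $f_-=0$. ∎

## SII. Statement of the Finite-Size Bounds

**Theorem 3.** *Let $k$ be even, and let $\delta_k=N^{k/2}\,\mathbb EX^k/(k-1)!!-1$. In each case below assume $\nu\le N$.*

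* *(a) If $O$ is global, $N=d^n$ and $nk^2\le D$, then $\delta_k=\mathcal O(\nu/N+n\,k!/D)$.*
* *(b) If $O$ is local, $N=d^n$ and $4k^2d^{n/2}\le D$, then $\delta_k=\mathcal O(\nu/N+k^2d^{n/2}/D)$.*
* *(c) If $O$ is local, $N=dD^2$, $nk^2\le D$ and $k^4D^2\le d^{n-1}$, then $\delta_k=\mathcal O(\nu/N+k^4D^2/d^{n-1})$.*
* *(d) If $O$ is local, $N=dD^2$ and $2k^2D^2\le d$, then $\delta_k=\mathcal O(\nu/N+k^2D^2/d)$.*

A normalized real combination of anticommuting Pauli strings has $O^2=I$, so $\nu=k^2$, as in Table I. An arbitrary local observable has $\nu\le dk^3$, which gives the $k^3$ bounds of Ref. [7] at fixed $d$.

## SIII. Exact Formula for the Moments

For a $d\times d$ matrix $B$, define a map on $D\times D$ matrices by

$$\Phi_s^B(Y)=\operatorname{tr}_{\mathbb C^d}\big[(B\otimes I)V_sYV_s^\dagger\big].$$

The map $\Phi_s=\Phi_s^I$ preserves the trace. We omit $s$ when only the law matters. Write $\operatorname{Tr}$ for the trace of a linear map on matrices. The map $Y\mapsto AYA'^\dagger$ has trace $\operatorname{tr}A\,\overline{\operatorname{tr}A'}$, so

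$$X(B_1\otimes\cdots\otimes B_n)=\operatorname{Tr}\big(\Phi_1^{B_1}\cdots\Phi_n^{B_n}\big).\tag{S2}$$

Let $P_\pi$ permute $k$ tensor factors. By Schur–Weyl duality, averaging conjugation by $U^{\otimes k}$ over $U(M)$ is the orthogonal projection onto the span of the $P_\pi$ [18]. Their Gram matrix is $M^kg_M$, so for $k^2\le M$ the projection is

$$Z\mapsto M^{-k}\sum_{\pi,\sigma}g_M^{-1}(\pi^{-1}\sigma)\operatorname{tr}(P_\sigma^\dagger Z)\,P_\pi.$$

Assume $k^2\le dD$ from now on, and apply this with $M=dD$ and $Z=|0\rangle\langle0|^{\otimes k}\otimes Y$. Define the linear map $F|\pi\rangle=D^{-k/2}P_\pi$, with $P_\pi$ acting on $(\mathbb C^D)^{\otimes k}$, so that $F^\dagger F=g_D$. For $k$ copies of one site we obtain

$$\mathbb E\big[\Phi^{B_1}\otimes\cdots\otimes\Phi^{B_k}\big]=F\,x\,g_{dD}^{-1}F^\dagger,\qquad x=\operatorname{diag}_\pi\big(d^{-k}\operatorname{tr}[(B_1\otimes\cdots\otimes B_k)P_\pi]\big).\tag{S3}$$

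Multiplying (S3) around the ring and extending by multilinearity gives the usual spin representation [4,7]:

$$\mathbb EX^k=\sum_{\pi_1,\dots,\pi_n}W\prod_{s=1}^nK(\alpha_s),\qquad W=d^{-nk}\operatorname{tr}\big[O^{\otimes k}(P_{\pi_1}\otimes\cdots\otimes P_{\pi_n})\big].\tag{S4}$$

Here $P_{\pi_s}$ permutes the $k$ copies of site $s$, and $\alpha_s=\pi_s^{-1}\pi_{s+1}$ with $\pi_{n+1}=\pi_1$. If all $\pi_s$ equal $\pi$, then $W=\omega(\pi)d^{-n|\pi|}$. If $O$ is local, then for every configuration

$$W=\omega(\pi_1)\prod_sd^{-|\pi_s|}.\tag{S5}$$

## SIV. Gaussian and Non-Gaussian Regimes

### A. Global Output with $D\gg n$ and Local Output with $D^2\gg d^n$

**Lemma 3.** *Suppose that $|W|\le b(\pi_1)\prod_st_s^{|\alpha_s|}$ for all configurations, where $t_s\ge1$ and $y=k^2\sum_st_s/D\le1$. Then*

$$\big|\mathbb EX^k-d^{-nk/2}\mu_k(d^n)\big|\le(e^{3y}-1)\sum_\pi b(\pi).$$

*Proof.* Write $K=\mathbf 1+(K-\mathbf 1)$ on every bond in (S4) and expand. The term with $\mathbf 1$ on all bonds selects the constant configurations and equals $d^{-nk/2}\mu_k(d^n)$.

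Consider the term with $K-\mathbf 1$ on a nonempty set $J$ of bonds. A contributing configuration is determined by $\pi_1$ and $(\alpha_s)_{s\in J}$, so this term has modulus at most $\sum_\pi b(\pi)\prod_{s\in J}\|K-\mathbf 1\|_{(t_s)}$. By Lemma 1, the products sum over $J$ to at most $\prod_s(1+3k^2t_s/D)-1\le e^{3y}-1$. ∎

*Global output.* If some $\pi_s$ has a fixed point, one copy of $O$ is traced over site $s$, and $W=0$. Otherwise every contracted index in $W$ joins two different copies of $O$. Merge the copies one at a time, summing at each step over all indices that the new copy shares with those already merged. By Cauchy–Schwarz, each step multiplies the Hilbert–Schmidt norm by at most $(\operatorname{tr}O^2)^{1/2}=d^{n/2}$. Hence $|W|\le d^{-nk/2}$. For $nk^2\le D$, Lemma 3 with $t_s=1$ gives

$$d^{nk/2}\,\mathbb EX^k=\mu_k(d^n)+\mathcal O(nk^2\,k!/D).\tag{S6}$$

Since $k^2/(k-1)!!$ is bounded, Lemma 2 yields Theorem 3(a).

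*Local output.* Let $h=\lceil n/2\rceil$. The triangle inequality gives $|\pi_s|\ge|\pi_1|-\sum_{r<s}|\alpha_r|$, which we use for $s\le h$. It also gives $|\pi_s|\ge|\pi_1|-\sum_{r\ge s}|\alpha_r|$, which we use for $s>h$. Adding these inequalities,

$$\sum_s|\pi_s|\ge n|\pi_1|-\sum_r|r-h|\,|\alpha_r|.$$

By (S5), the bound on $W$ in Lemma 3 holds with $b(\pi)=|\omega(\pi)|d^{-n|\pi|}$ and $t_r=d^{|r-h|}$. Here $\sum_rt_r\le4d^{n/2}$. For $4k^2d^{n/2}\le D$ we get

$$d^{nk/2}\,\mathbb EX^k=\mu_k(d^n)+\mathcal O(k^2d^{n/2}/D)\,\bar\mu_k(d^n).\tag{S7}$$

Lemma 2 yields Theorem 3(b).

### B. Local Output with $D^2\ll d^n$

Let $N=dD^2$ and $O=B\otimes I^{\otimes(n-1)}$, so that $\operatorname{tr}B=0$ and $\operatorname{tr}B^2=d$. Let $\phi$ be a uniformly random unit vector in $\mathbb C^d\otimes\mathbb C^D\otimes\mathbb C^D$, independent of the MPS. Let $\rho$ be its reduced state on the second factor. The average of $|\phi\rangle\langle\phi|^{\otimes k}$ is the normalized projection onto the symmetric subspace:

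$$\mathbb E|\phi\rangle\langle\phi|^{\otimes k}=\frac1{z_kN^k}\sum_\pi P_\pi,\qquad z_k=\prod_{j=1}^{k-1}\Big(1+\frac jN\Big).\tag{S8}$$

**Lemma 4.** *$\Phi(\rho)$ has the law of $\rho$, and $\operatorname{tr}\Phi^B(\rho)$ has the law of $\langle\phi|B\otimes I\otimes I|\phi\rangle$.*

*Proof.* Read $\phi$ as a $dD\times D$ matrix. Then $\phi\phi^\dagger$ is its reduced state on the first two factors. The matrix $\phi^\dagger\phi$ is the complex conjugate of its reduced state on the third factor, and so has the law of $\rho$.

Take the polar decomposition $\phi=V_0(\phi^\dagger\phi)^{1/2}$ and an independent Haar unitary $U$. Then $U\phi$ has the law of $\phi$, while $UV_0$ is a Haar isometry independent of $\phi$. Thus $V\rho^{1/2}$ has the law of $\phi$, and $V\rho V^\dagger$ has the law of $\phi\phi^\dagger$. Both claims follow from the definition of $\Phi^B$. ∎

Define the maps

$$R(Y)=\operatorname{tr}(Y)\,\rho,\qquad\Delta(Y)=\operatorname{tr}(Y)\,I/D,\qquad\Pi=\mathrm{id}-\Delta.$$

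Each $\Psi\in\{\Phi,R\}$ preserves the trace, so $\Delta\Psi=\Delta$. Together with unitary invariance, this gives

$$\mathbb E\Psi=\Delta,\qquad\Psi-\Delta=\Pi\Psi,\qquad\Psi\Pi=\Pi\Psi\Pi.\tag{S9}$$

**Lemma 5.** *Let $k$ be even with $k^2\le dD$, and put $\theta_k=e^{2k/D}/\sqrt d$. If $\Psi_1,\dots,\Psi_n$ are independent and each has the law of $\Phi^B$, $\Pi\Phi$ or $\Pi R$, then $\|\operatorname{Tr}(\Psi_1\cdots\Psi_n)\|_k\le k\theta_k^n$.*

*Proof.* These maps preserve Hermiticity, so the trace is real. Its $k$th moment is $\operatorname{Tr}\prod_s\mathbb E\Psi_s^{\otimes k}$. Each factor has rank at most $k!\le k^k$, so it suffices to show that each has norm at most $\theta_k^k=d^{-k/2}e^{2k^2/D}$.

For $\Phi^B$ and $\Pi\Phi$ we use (S3). By (S1) and Lemma 1,

$$\|F\|^2\,\|g_{dD}^{-1}\|\le e^{k^2/(2D)}\Big(1+\frac{2k^2}{dD}\Big)\le e^{2k^2/D}.$$

For $\Phi^B$, the entries of $x$ have modulus at most $d^{-k/2}$, because $\operatorname{tr}B=0$ and $|\operatorname{tr}B^j|\le d^{j/2}$ for $j\ge2$. For $\Pi\Phi$, the entries are $d^{-|\pi|}$. But $\Pi^{\otimes k}P_\pi=0$ whenever $\pi$ has a fixed point, so those entries may be replaced by zero. The rest are at most $d^{-k/2}$.

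Finally, (S8) gives $\mathbb E\rho^{\otimes k}=z_k^{-1}D^{-k}\sum_\pi(dD)^{-|\pi|}P_\pi$. Each $P_\pi$, including the identity, has Hilbert–Schmidt norm $D^{k/2}$. The rank-one map $\mathbb E(\Pi R)^{\otimes k}$ therefore has norm at most $\sum_{|\pi|\ge k/2}(dD)^{-|\pi|}\le d^{-k/2}e^{k^2/(2D)}$. ∎

We now exchange the last tensor. Put $\Lambda=\Phi_1^B\Phi_2\cdots\Phi_{n-1}$ and compare

$$X=\operatorname{Tr}(\Lambda\Phi_n),\qquad X'=\operatorname{Tr}(\Lambda R),\qquad X_0=\operatorname{Tr}(\Lambda\Delta).$$

Since $X'=\operatorname{tr}\Lambda(\rho)$, repeated use of Lemma 4 shows that $X'$ has the law of $\langle\phi|B\otimes I\otimes I|\phi\rangle$. By (S8), for every $k$,

$$N^{k/2}\,\mathbb EX'^k=\mu_k(N)/z_k.\tag{S10}$$

By (S9), both $X$ and $X'$ have conditional mean $X_0$ given $\Lambda$. Also by (S9), their differences from $X_0$ equal $\operatorname{Tr}[\Phi_1^B(\Pi\Phi_2)\cdots(\Pi\Phi_{n-1})(\Pi\Psi)]$, with $\Psi=\Phi_n$ and $\Psi=R$ respectively. For even $k$, Lemma 5 gives

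$$\|X-X_0\|_k\le k\theta_k^n,\qquad\|X'-X_0\|_k\le k\theta_k^n.\tag{S11}$$

*The limit.* Fix $d$ and an even $k$, and let $D\to\infty$ with $D^2/d^n\to0$. If $n\le D$, then $N\theta_k^{2n}\le e^{4k}dD^2/d^n$. If $n>D$ and $D$ is large, then $N\theta_k^{2n}\le dD^2(2/3)^D$. Both bounds tend to zero, so

$$\sqrt N\,\|X-X'\|_k\to0.\tag{S12}$$

*The rate.* Assume the hypotheses of Theorem 3(c). Let $a=\|X'\|_k$ and $y=k^2\theta_k^n/a$. By (S10), $a^2\ge\mathbb EX'^2=1/(N+1)$. Hence

$$y^2\le k^4(N+1)e^{4nk/D}d^{-n}=\mathcal O(k^4D^2/d^{n-1})=\mathcal O(1).$$

For $Z\in\{X,X'\}$, expand $Z^k$ in powers of $Z-X_0$. The linear term has mean zero, and $\|X_0\|_k\le a$ by Jensen's inequality. Hölder's inequality and (S11) give

$$|\mathbb EZ^k-\mathbb EX_0^k|\le\sum_{j=2}^k\binom kj a^{k-j}(k\theta_k^n)^j\le a^k(e^y-1-y)=\mathcal O(y^2)\,a^k.$$

Thus $\mathbb EX^k=[1+\mathcal O(y^2)]\,\mathbb EX'^k$. Since $z_k=1+\mathcal O(k^2/N)$, Eq. (S10) and Lemma 2 yield Theorem 3(c).

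### C. Local Output at Large $d$

Let $N=dD^2$ and $2k^2D^2\le d$. We have $K-g_D=(g_{dD}^{-1}-\mathbf 1)g_D$ and $g_D(\beta^{-1}\alpha)\le D^{|\beta|-|\alpha|}$. Lemma 1 with $t=D$ therefore gives

$$\big|D^{|\alpha|}K(\alpha)-1\big|\le\|g_{dD}^{-1}-\mathbf 1\|_{(D)}\le2k^2/d\le1.\tag{S13}$$

Consequently the matrix

$$T(\sigma,\pi)=D^{|\sigma|}K(\sigma^{-1}\pi)(dD)^{-|\pi|}$$

has nonnegative entries. Its rows sum to one, because $Kg_{dD}=g_D$. By (S4) and (S5), $\mathbb EX^k=\sum_\pi\omega(\pi)T^n(\pi,\pi)$. By (S13),

$$T^2(\sigma,\pi)=[1+\mathcal O(k^2/d)]\,N^{-|\pi|}\sum_\beta d^{-|\beta|}\,D^{|\sigma|-|\sigma^{-1}\beta|}\,D^{|\pi|-|\beta^{-1}\pi|}.$$

In the last sum the identity contributes one, and each $\beta$ contributes at most $(D^2/d)^{|\beta|}$. By (S1), it follows that $T^2(\sigma,\pi)=N^{-|\pi|}[1+\mathcal O(k^2D^2/d)]$ for every $\sigma$.

Since $T^{n-2}$ is stochastic, $T^n(\pi,\pi)$ is an average of these numbers over $\sigma$. Hence, uniformly in $n\ge2$,

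$$N^{k/2}\,\mathbb EX^k=\mu_k(N)+\mathcal O(k^2D^2/d)\,\bar\mu_k(N).\tag{S14}$$

Lemma 2 yields Theorem 3(d), which completes the proof of Theorem 3. ∎

### D. Global Output at Large $d$

Let $Q=Q_1\otimes\cdots\otimes Q_n$, where each $Q_s$ is Hermitian and traceless with $Q_s^2=I$. Put $q=D^2$, and fix an orthonormal basis $H_1,\dots,H_q$ of Hermitian $D\times D$ matrices. In this basis $\sqrt d\,\Phi_s^{Q_s}$ is a real $q\times q$ matrix.

Take $B_1=\dots=B_k=Q_s$ in (S3). The entry of $d^{k/2}x$ at $\pi$ is $d^{k/2-|\pi|}$ if all cycles of $\pi$ have even length, and zero otherwise. As $d\to\infty$ it tends to the indicator of the pairings, while $g_{dD}^{-1}\to\mathbf 1$. For a pairing $\pi$ we have $\operatorname{tr}[(H_{a_1}\otimes\cdots\otimes H_{a_k})P_\pi]=\prod_{\{i,j\}\in\pi}\delta_{a_ia_j}$. Therefore

$$\mathbb E\prod_{i=1}^k\big(\sqrt d\,\Phi_s^{Q_s}\big)_{a_ib_i}\longrightarrow\sum_{\text{pairings }\pi}\ \prod_{\{i,j\}\in\pi}\frac{\delta_{a_ia_j}\delta_{b_ib_j}}q.$$

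This is Wick's formula for $G_s$, so $\sqrt d\,\Phi_s^{Q_s}\to G_s$ in all moments and hence in law. By (S2) and independence of the sites, $d^{n/2}X(Q)\to\xi$ in both senses.

Given $G_2,\dots,G_n$, the variable $\xi$ is a centered Gaussian with variance

$$v=\frac1q\sum_{a=1}^q|G_2\cdots G_ne_a|^2,$$

where $(e_a)$ is the standard basis of $\mathbb R^q$. Thus $\xi$ is symmetric, and $\mathbb E\xi^k=(k-1)!!\,\mathbb Ev^{k/2}$ for even $k$.

For a fixed vector $u$, the squared length $|G_su|^2$ has the law of $|u|^2\chi_q^2/q$. So each $|G_2\cdots G_ne_a|^2$ is distributed as a product of $n-1$ independent copies of $\chi^2_q/q$. In particular $\mathbb Ev=1$. As $n\ge2$, the variable $v$ is not constant. For even $k\ge4$, two applications of Jensen's inequality give

$$1<\mathbb Ev^{k/2}\le\Big[\mathbb E(\chi_q^2/q)^{k/2}\Big]^{n-1}=\prod_{j=0}^{k/2-1}\Big(1+\frac{2j}q\Big)^{n-1}\le e^{(n-1)k^2/(4q)}.$$

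This is Eq. (2). Since $\mathbb E\xi^2=1$ and $\mathbb E\xi^4>3$, the limit is not Gaussian.

## SV. From Moments to Gaussian Processes

*One observable.* Consider any Gaussian regime of Theorems 1 and 2. There $N\to\infty$ and $L$ is bounded, so by Lemma 2 each $\mu_k(N)$ tends to the $k$th moment of $\mathcal N(0,1)$, and $\bar\mu_k(N)$ stays bounded. Equations (S6), (S7), (S10) and (S14) hold for odd as well as even $k$. Together with (S12), they show that all moments of $\sqrt N X$ have these same limits. The Gaussian law is determined by its moments, so $\sqrt NX\to\mathcal N(0,1)$ in law.

*Normalization.* Insert $\mathrm{id}=\Delta+\Pi$ into (S2). Since $\operatorname{Tr}(\Phi_1\cdots\Phi_n\Delta)=1$, Eq. (S9) gives

$$X(I)-1=\operatorname{Tr}[(\Pi\Phi_1)\cdots(\Pi\Phi_n)].$$

Fix an even $j$. In every regime, including that of Theorem 2(2), we eventually have $j^2\le dD$ and $\theta_j\le d^{-1/4}$. Lemma 5 then gives $\|X(I)-1\|_j\le jd^{-n/4}\to0$, a form of the norm concentration of Ref. [4]. By Slutsky's theorem, $\sqrt N\,C(O)$ has the same limit law as $\sqrt N\,X(O)$, where we take $N=d^n$ in Theorem 2(2).

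The moments converge too. We have $|C(O)|\le L$, and $N\le d^n$ eventually. Markov's inequality with $j=2k$ gives $\mathbb P[X(I)<1/2]\le(4k)^{2k}d^{-nk/2}$. Hence, for even $k$,

$$\mathbb E\big(\sqrt N\,C(O)\big)^k\le2^k\,\mathbb E\big(\sqrt NX\big)^k+L^k(4k)^{2k}.$$

The right side is bounded, so all powers of $\sqrt N\,C(O)$ are uniformly integrable. With Sec. SIV D, this proves Theorem 2(2).

*Several observables.* For $c\in\mathbb R^p$, we have $\sum_ic_iC(O_i)=C(O_c)$ with $O_c=\sum_ic_iO_i$. Either $O_c=0$, or $O_c$ is $\tau(O_c^2)^{1/2}$ times a normalized observable of the same type with bounded $L$. Since $\tau(O_c^2)\to c^{\mathsf T}\kappa c$, it follows that

$$\sqrt N\sum_ic_iC(O_i)\to\mathcal N(0,c^{\mathsf T}\kappa c)$$

in law and in all moments. The Cramér–Wold theorem gives joint convergence in law, and polarization gives convergence of the mixed moments. This proves Theorem 1 and Theorem 2(1). ∎
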